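# From Goodness-of-Fit Tests to Density Estimation: a Square-Root Law and the Cost of the Unbounded Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PAC learning, a class is learnable exactly when its samples can be told apart from noise. This note determines how much of that principle survives in density estimation, where the log-likelihood is unbounded. Suppose that $k$ samples suffice to test, at level $e^{-t}$ with $t\ge4$, any mixture $q$ of a class $\mathcal H$ against the members of $\mathcal H$ at Hellinger distance more than $\epsilon$ from $q$. We prove that the members of $\mathcal H$ can then be learnt to accuracy $3\epsilon$ from $2n$ samples as soon as $n\ge 4k\sqrt{R_n/t}$, where $R_n\le\log|\mathcal H|$ is the minimax redundancy. No boundedness is assumed. If the log-likelihood has range $L$, testing determines the sample complexity of learning up to a factor of order $L\log^2(e/\epsilon)$, constant changes of accuracy, and an additive term of order $\epsilon^{-2}$. For convex classes with polynomial testing rates, learning is at most quadratically harder than these rates, up to one logarithm and whatever the range. In general the factor $L$ is necessary, and some class can be tested at every accuracy but cannot be learnt.

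## 1. Background

Suppose that independent samples are drawn from an unknown density, which we wish to approximate by a member of a hypothesis class $\mathcal H$. [Lee et al., 2021] ask for a theory of this task that parallels PAC learning, with a counterpart of Rademacher complexity at its centre. The obstacle they single out is that the log-likelihood is unbounded.

Rademacher complexity measures how well a class fits noise. It matters because this is the only obstruction to learning: a class of classifiers is learnable if and only if data labelled by it can be distinguished from randomly labelled data. See [Vadhan, 2017] and [Kothari and Livni, 2018] for computational forms of this principle. For densities, the part of noise is played by a fixed density $q$, and distinguishing the class from noise is goodness-of-fit testing. We are led to the following question.

*If every proposed model $q$ can be assessed with few samples, can $\mathcal H$ be learnt with few samples?*

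So far the two costs have mostly been compared class by class. Lower bounds for testing come from priors built for the class at hand [Ingster, 1987, Paninski, 2008, Diakonikolas et al., 2018]. [Gerber and Polyanskiy, 2024] observed that in several classical models the cost $m$ of learning and the cost $k$ of testing satisfy

$$m\asymp\epsilon^2k^2 . \tag{1.1}$$

[Jia and Polyanskiy, 2025] proved the upper bound on $m$, up to logarithms, for Gaussian sequence models whose parameter set is convex and orthosymmetric. The general theory of [Le Cam, 1973] and [Birgé, 2006] builds estimators from tests between pairs of balls, at a cost linear in the entropy. [Lechner and Ben-David, 2023] showed that no scale-free dimension characterises distribution learning. We know of no earlier bound of type (1.1) for general classes of densities.

Our results, all in Hellinger distance, are as follows.

- For every class, learning costs at most the cost of testing times the *square root* of the redundancy, up to constants (Theorem 3.3). For a finite class this gives $m\lesssim k\sqrt{\log|\mathcal H|}$, where a union bound gives $k\log|\mathcal H|$.
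- If the tests also handle a small neighbourhood of $\mathcal H$, then Hellinger entropy can replace redundancy, and the target may lie slightly outside $\mathcal H$. This costs a factor $\log(e/\epsilon)$ and an additive $\epsilon^{-2}$ (Theorem 4.2).
- If the log-likelihood has range $L$, a complexity defined by testing alone bounds $m$ from both sides, with a gap of $L$ and logarithms (Theorem 5.4). Under the same assumption, it controls the test log-likelihood of maximum likelihood over a smoothed net (Proposition 5.6).
- For convex classes with polynomial testing rates, the upper bound in (1.1) holds for these rates up to one logarithm, with no assumption on the range (Theorem 6.2).
- At constant accuracy, both the square root and the factor $L$ are sharp. Without a bound on the range, the answer to the question is no (Theorem 7.4).

The unbounded logarithm is therefore a real obstruction to transferring this principle from PAC learning.

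All statements concern sample size only. Apart from Proposition 5.6, our estimators come from a minimax theorem, and we do not characterise unrestricted maximum likelihood. The null density ranges over mixtures of $\mathcal H$, so it can lie outside $\mathcal H$ when $\mathcal H$ is not convex.

## 2. Setup

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$ with $L^2(\mu)$ separable, such as Lebesgue measure on $\mathbb R^d$. We write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, so that $H^2/2\le \mathrm{TV}\le H$. The set of finite mixtures of $\mathcal H$ is $\operatorname{conv}\mathcal H$. The letter $C$ denotes universal constants, which may change from line to line.

**Definition 2.1** (Cost of learning)**.** $m(\epsilon)=m_{\mathcal H}(\epsilon)$ is the least $n$ for which some randomised estimator $\hat h\in\mathcal H$, given $n$ samples from any $h\in\mathcal H$, achieves $H(\hat h,h)\le\epsilon$ with probability at least $2/3$.

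**Definition 2.2** (Cost of testing)**.** For $t\ge4$, $k(\epsilon,t)=k_{\mathcal H}(\epsilon,t)$ is the least $k\ge1$ such that every $q\in\operatorname{conv}\mathcal H$ has a test $\phi:\mathcal X^k\to[0,1]$ with

$$\mathbb E_q\,\phi\le e^{-t},\qquad \mathbb E_h\,\phi\ge\tfrac12\quad\text{for all }h\in\mathcal H\text{ with }H(h,q)>\epsilon .$$

We abbreviate $k(\epsilon)=k(\epsilon,4)$.

The cost of testing can only decrease when we pass to a subclass.

**Definition 2.3** (Redundancy)**.** $R_n=R_n(\mathcal H)=\inf_Q\sup_{h\in\mathcal H}\mathrm{KL}[h^{\otimes n}\|Q]$, where $Q$ ranges over densities on $\mathcal X^n$.

Taking for $Q$ the normalised maximum likelihood of [Shtarkov, 1987] gives

$$R_n\le\log\int\sup_{h\in\mathcal H}\prod_{i=1}^nh(x_i)\,d\mu^{\otimes n}\le\log|\mathcal H|$$

whenever the supremum is measurable.

*Remark 2.4.* We use three standard facts.

1. If $p\le e^Lq$, then $\mathrm{KL}[p\|q]\le(2+L)H(p,q)^2$ [Birgé and Massart, 1998, Lemma 5].
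2. (Fano) Suppose that $M$ densities satisfy $\mathrm{KL}[h\|w]\le\kappa$ for a common density $w$, and can be identified from $n$ samples with probability $2/3$. Then $\frac23\log M\le n\kappa+\log2$.
3. (Repetition) Suppose that an estimator has accuracy $\epsilon$ with probability $0.6$, and let $\beta\le1/3$. Run it $C\log(1/\beta)$ times and return an output within $2\epsilon$ of more than half of the outputs. This has accuracy $3\epsilon$ with probability $1-\beta$. Likewise, a constant number of repetitions gives a test any prescribed constant error probabilities.

## 3. Generalisation Bound using a de Finetti Type Inequality

We argue through Bayes risk. Conditionally on many observations, the next few are almost independent. They then look like samples from one fixed density, the posterior mean. If that density can be tested, the posterior must be concentrated around it.

We first recall the minimax theorem of statistical decision theory [Le Cam, 1955, Strasser, 1985].

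**Lemma 3.1.** *Consider a family of distributions dominated by a $\sigma$-finite measure, a compact metrisable decision space, and a loss with values in $[0,1]$ that is lower semicontinuous in the decision. The minimax risk over randomised rules equals the supremum of the Bayes risks over finitely supported priors.*

Draw $h$ from a finitely supported prior on $\mathcal H$, and then draw $X_1,X_2,\dots$ independently from $h$. Write $X^j=(X_1,\dots,X_j)$, and for a given $k$ put

$$q_j=\mathbb E[h\mid X^j],\qquad Q_j=\mathbb E[h^{\otimes k}\mid X^j].$$

The next lemma uses the telescoping argument known from pinning and correlation rounding [Montanari, 2008, Raghavendra and Tan, 2012] and from information-theoretic de Finetti theorems [Brandão and Harrow, 2013]. Starting the telescope at time $n$ produces the denominator $n^2$, which is the source of the square root.

**Lemma 3.2.** *For all $n,k\ge1$ there is $j$ with $n\le j<2n$ and*

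$$\mathbb E\,\mathrm{KL}[Q_j\|q_j^{\otimes k}]\le\frac{k^2R_n}{2n^2}.$$

*Proof.* Let $\Delta_j=I(h;X_{j+1}\mid X^j)=\mathbb E\,\mathrm{KL}[h\|q_j]$. This is finite because the prior has finite support. We have

$$k\Delta_j=\mathbb E\,\mathrm{KL}[h^{\otimes k}\|q_j^{\otimes k}]=I(h;X_{j+1},\dots,X_{j+k}\mid X^j)+\mathbb E\,\mathrm{KL}[Q_j\|q_j^{\otimes k}].$$

By the chain rule,

$$\mathbb E\,\mathrm{KL}[Q_j\|q_j^{\otimes k}]=\sum_{i=0}^{k-1}(\Delta_j-\Delta_{j+i}). \tag{3.1}$$

The case $k=2$ shows that $\Delta_j$ is non-increasing. Hence

$$n\Delta_n\le\sum_{j<n}\Delta_j=I(h;X^n)\le R_n .$$

For each $i$,

$$\sum_{j=n}^{2n-1}(\Delta_j-\Delta_{j+i})=\sum_{l=0}^{i-1}(\Delta_{n+l}-\Delta_{2n+l})\le i\Delta_n .$$

So the average of (3.1) over $n\le j<2n$ is at most $k^2\Delta_n/(2n)\le k^2R_n/(2n^2)$. □

**Theorem 3.3** (Square-root law)**.** *Let $\mathcal H$ be any class of densities, $\epsilon>0$ and $t\ge4$. If $k(\epsilon,t)<\infty$ and a positive integer $n$ satisfies*

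$$n\ge4\,k(\epsilon,t)\sqrt{R_n/t},$$

*then $m(3\epsilon)\le2n$. The estimator can be chosen to take countably many values.*

*Proof.* Put $k=k(\epsilon,t)$. Fix a finitely supported prior and take $j$ from Lemma 3.2. Let $\alpha(X^j)$ be the posterior probability that $H(h,q_j)>\epsilon$.

Fix a value of $X^j$. Since $q_j\in\operatorname{conv}\mathcal H$, it has a test $\phi$ as in Definition 2.2, and $\mathbb E_{Q_j}\phi\ge\alpha(X^j)/2$. The variational formula for KL divergence, together with $e^{t\phi/2}\le1+e^{t/2}\phi$, gives

$$\mathrm{KL}[Q_j\|q_j^{\otimes k}]\ge\frac t2\,\mathbb E_{Q_j}\phi-\log\mathbb E_{q_j^{\otimes k}}e^{t\phi/2}\ge\frac t4\,\alpha(X^j)-e^{-t/2}.$$

The two ends of this inequality are measurable in $X^j$, so we need no measurable choice of tests. Taking expectations,

$$\mathbb P\big(H(h,q_j)>\epsilon\big)\le\frac4t\Big(e^{-t/2}+\frac{k^2R_n}{2n^2}\Big)\le e^{-2}+\frac18<0.27 .$$

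Take as decision space the closed unit ball of $L^2(\mu)$ with its weak topology. The loss $\mathbf 1[\|\sqrt h-a\|_2>\epsilon]$ is weakly lower semicontinuous in $a$. The rule $a=\sqrt{q_j}$ shows that every finitely supported prior has Bayes risk below $0.27$ with $2n$ samples. By Lemma 3.1, a single rule has risk below $1/3$ for all $h\in\mathcal H$.

Finally, fix a countable dense subset of $\mathcal H$. Return its first element $\hat h$ with $\|\sqrt{\hat h}-a\|_2\le2\epsilon$, or a fixed element if there is none. When $\|\sqrt h-a\|_2\le\epsilon$, such an element exists and $H(\hat h,h)\le3\epsilon$. □

Read in the other direction, the theorem turns a packing argument for estimation into a lower bound for testing. The packing needs no product structure or symmetry.

**Corollary 3.4.** *Suppose that $\mathcal H$ contains $M$ densities at pairwise distance more than $3\epsilon$, all satisfying $\mathrm{KL}[h\|w]\le\kappa$ for one density $w$. Then*

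$$k(\epsilon,t)\ge\frac{\sqrt{t\log M}}{30\,\kappa}\qquad\text{for }4\le t\le\log M .$$

*Proof.* Let $\mathcal G$ be this subclass. Fano's inequality gives $m_{\mathcal G}(3\epsilon)\ge\log M/(3\kappa)$. With $k=k(\epsilon,t)$, Theorem 3.3 gives

$$m_{\mathcal G}(3\epsilon)\le2\big\lceil4k\sqrt{\log M/t}\,\big\rceil\le10k\sqrt{\log M/t}.\qquad\square$$

For $\log M\asymp d$ and $\kappa\asymp\epsilon^2$, the bound has the form $\sqrt{dt}/\epsilon^2$ known for distributions on $d$ points [Paninski, 2008, Diakonikolas et al., 2018].

**Example 3.5.** Let $\mathcal H=\{h_\theta\}$ be parametrised by a subset of a ball of radius $\rho$ in $\mathbb R^d$, with $\mathrm{KL}[h_\theta\|h_{\theta'}]\le\Lambda\|\theta-\theta'\|$. Mixing uniformly over a $1/(\Lambda n)$-net gives $R_n\le1+d\log(1+2\rho\Lambda n)$. Up to a logarithm, fitting $d$ parameters thus costs at most $\sqrt d$ times as much as testing.

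## 4. Cutting the Tail of the Likelihood Ratio

The redundancy can be large, or infinite, because of rare points with a huge log-likelihood ratio. We now remove those points from the analysis. The price is that the tests must tolerate a small perturbation of the class.

Let $\mathcal H^{r}$ be the set of all densities within Hellinger distance $r$ of some member of $\mathcal H$. We recall the selection theorem of [Birgé, 2006].

**Lemma 4.1.** *For any $\epsilon>0$ and densities $g_1,\dots,g_M$, there is a rule with the following property. Given $C(1+\log M)/\epsilon^2$ samples from any density $p$, with probability $0.99$ it selects some $g_i$ with $H(p,g_i)\le C(\min_lH(p,g_l)+\epsilon)$.*

**Theorem 4.2.** *Let $0<\epsilon\le1/8$, $\delta\ge\epsilon$ and $t\ge4$. Suppose that $\mathcal H$ is covered by $N\ge2$ Hellinger balls of radius $\epsilon$ centred in $\mathcal H$, and put $k=k_{\mathcal H^{4\epsilon}}(\delta,t)$. There is an estimator $\hat h\in\mathcal H$ that uses at most*

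$$C\Big(k\sqrt{\frac{\log N}{t}}\,\log\frac e\epsilon+\frac1{\epsilon^2}\Big)$$

*samples and achieves $H(\hat h,p)\le C\delta$ with probability $2/3$, for every $p\in\mathcal H^\epsilon$.*

*Proof.* For $p\in\mathcal H^\epsilon$, choose a centre $h$ with $H(p,h)\le2\epsilon$. On $\{p>4h\}$ we have $p\le4(\sqrt p-\sqrt h)^2$. Therefore

$$\eta=\int(p-4h)_+\,d\mu\le16\epsilon^2\le\tfrac14 .$$

Let $p'=\min(p,4h)/(1-\eta)$. Truncation does not increase the distance to $h$, and normalisation at most doubles it. So $H(p',h)\le4\epsilon$ and $H(p,p')\le6\epsilon$. Since $p'\le\frac{16}3h$, Remark 2.4(1) gives $\mathrm{KL}[p'\|h]\le64\epsilon^2$.

The class $\mathcal H'$ of all these $p'$ lies in $\mathcal H^{4\epsilon}$. Mixing uniformly over the centres shows that

$$R_n(\mathcal H')\le\log N+64n\epsilon^2 .$$

Put $n=\lceil6k\sqrt{\log N/t}\,\rceil$. If $64n\epsilon^2>\log N$, Lemma 4.1 applied to the centres proves the theorem. Otherwise $R_n(\mathcal H')\le2\log N$, and Theorem 3.3 gives an estimator for $\mathcal H'$ with $2n$ samples and accuracy $3\delta$.

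A draw from $p$ can be generated as a *clean* draw from $p'$ with probability $1-\eta$, and as a draw from another density otherwise. The number of unclean draws before the $2n$-th clean one has mean $2n\eta/(1-\eta)\le43n\epsilon^2$. With probability $0.95$ it is at most $b=\lfloor900n\epsilon^2\rfloor$.

Draw $2n+b\le Cn$ points from $p$, and run the estimator on every subsequence of length $2n$. This produces a list whose length has logarithm

$$\log\binom{2n+b}{b}\le Cn\epsilon^2\log(e/\epsilon).$$

The first $2n$ clean draws are independent samples from $p'$. So with probability at least $2/3-0.05$, some entry of the list is within $3\delta+6\epsilon$ of $p$.

Apply Lemma 4.1 to the list with fresh samples, and replace the selected entry by a nearest centre. The error is at most $C\delta$ with probability $0.6$. Repetition raises this probability to $2/3$. □

## 5. Analogue of Rademacher Complexity and a Two-Sided Bound

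**Definition 5.1** (Testing complexity)**.**

$$\mathcal T(\delta)=\inf_{t\ge4}\frac{\delta^2\,k(\delta,t)^2}{t}.$$

In particular $\mathcal T(\delta)\le\delta^2k(\delta)^2$, which is the quantity in (1.1).

**Definition 5.2** (Log-range)**.** Let $L\ge2$. The class $\mathcal H$ has *log-range $L$ at accuracy $\epsilon$* if every $h_0\in\mathcal H$ has a *smoothing*, meaning a density $\tilde h_0$ with $H(h_0,\tilde h_0)\le\epsilon$ and $h\le e^L\tilde h_0$ for all $h\in\mathcal H$.

By Remark 2.4(1), this implies

$$\mathrm{KL}[h\|\tilde h_0]\le2L\,H(h,\tilde h_0)^2\qquad(h,h_0\in\mathcal H). \tag{5.1}$$

*Remark 5.3.* There are two simple sufficient conditions.

First, suppose that the hypothesis distance $d_{\mathcal H}(x,x')=\sup_h|\log h(x)-\log h(x')|$ of [Lee et al., 2021] is at most $B$ everywhere. Then all densities lie within a factor $e^B$ of $1/\mu(\mathcal X)$. We may take $\tilde h_0=h_0$ and $L=2B+2$.

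Second, suppose that $h\le g$ for all $h\in\mathcal H$, with $S=\int g\,d\mu<\infty$. For $\epsilon\le1$ we may take

$$\tilde h_0=\Big(1-\frac{\epsilon^2}2\Big)h_0+\frac{\epsilon^2}{2}\cdot\frac gS,\qquad L=2\log(eS/\epsilon).$$

This covers Gaussian mixtures with bounded means and with covariance eigenvalues bounded above and away from zero.

**Theorem 5.4.** *Let $0<\epsilon\le1$.*

1. *For every class, $\mathcal T(13\epsilon)\le C\big(m(\epsilon)+\epsilon^{-2}\big)$.*
2. *If $\mathcal H$ has log-range $L$ at accuracy $\epsilon$, then*

$$m(9\epsilon)\le C\sum_{i\ge0:\ 2^i\epsilon\le1}\log(i+2)\,\big(1+L\,\mathcal T(2^i\epsilon)\big).$$

Write $\mathcal T^*(\epsilon)=\sup_{\delta\ge\epsilon}\mathcal T(\delta)$. The function $m$ is non-increasing, and $\mathcal T(\delta)=0$ for $\delta\ge\sqrt2$. So under the assumption of part (2),

$$\mathcal T^*(13\epsilon)\le C\big(m(\epsilon)+\epsilon^{-2}\big),\qquad m(9\epsilon)\le C\big(1+L\,\mathcal T^*(\epsilon)\big)\log^2(e/\epsilon).$$

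### 5.1. testing by held-out log-likelihood

We use the split likelihood ratio test of [Wasserman et al., 2020], with the usual midpoint device to make it robust.

*Proof of Theorem 5.4(1).* Let $q$ be any density, and put $s=m(\epsilon)+\lceil\epsilon^{-2}\rceil$ and $t=4s\epsilon^2\ge4$. Learn $\hat h$ from $m(\epsilon)$ samples. Put $\bar h=(\hat h+q)/2$ and $\psi=\sqrt{q/\bar h}\in[0,\sqrt2]$, with $\psi=0$ where $\bar h=0$. On $s$ fresh samples, reject $q$ if $\prod_i\psi(X_i)^2\le e^{-t}$. Since $\mathbb E_q\psi^{-2}\le1$, Markov's inequality shows that the level is at most $e^{-t}$.

Suppose that $H(h,q)>13\epsilon$, and condition on an outcome with $H(\hat h,h)\le\epsilon$. Pointwise we have $|\sqrt{\bar h}-\sqrt q|\ge\frac14|\sqrt{\hat h}-\sqrt q|$, so $u=H(\bar h,q)\ge3\epsilon$. Using $\hat h=\bar h(2-\psi^2)$ and $\int\bar h\psi^2=\int\bar h=1$, we get

$$1-\mathbb E_{\hat h}\psi=\int\bar h\,(\psi-1)^2\big(\psi+\tfrac32\big)\ge\tfrac32u^2 .$$

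By the Cauchy–Schwarz inequality and $\hat h\le2\bar h$,

$$\mathbb E_h\psi-\mathbb E_{\hat h}\psi=\int\Big[(\sqrt h-\sqrt{\hat h})^2+2(\sqrt h-\sqrt{\hat h})\sqrt{\hat h}\Big](\psi-1)\le\tfrac12\epsilon^2+2\sqrt2\,\epsilon u\le u^2 .$$

Hence $\mathbb E_h\psi\le1-4.5\epsilon^2$. The test accepts with conditional probability at most $e^{t/2}(\mathbb E_h\psi)^s\le e^{-2.5}$, so its power is at least $\frac23(1-e^{-2.5})>\frac12$.

We conclude that $k(13\epsilon,t)\le2s$, and so $\mathcal T(13\epsilon)\le169s$. □

### 5.2. shrinking a Hellinger ball

*Proof of Theorem 5.4(2).* Let $\delta=2^i\epsilon$ and $h_0\in\mathcal H$, and put $\mathcal G=\{h\in\mathcal H: H(h,h_0)\le18\delta\}$. Taking $Q=\tilde h_0^{\otimes n}$ and using (5.1), we get $R_n(\mathcal G)\le2L(19\delta)^2n$. The condition of Theorem 3.3 therefore holds for $\mathcal G$ once $n\ge CL\delta^2k(\delta,t)^2/t$. Optimising over $t$ gives

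$$m_{\mathcal G}(3\delta)\le C\big(1+L\,\mathcal T(\delta)\big).$$

With $C\log(i+2)$ repetitions, an estimate of accuracy $18\delta$ is thus improved to one of accuracy $9\delta$, with failure probability at most $1/(3(i+2)^2)$.

Carry out these steps on fresh samples, from the largest $i$ in the sum down to $i=0$. At the first step $18\delta>\sqrt2$, so any starting point will do. The failure probabilities add up to less than $1/3$. Every step has countably many possible outputs, so the composition is measurable. □

**Corollary 5.5.** *Suppose that $\mathcal H$ has log-range $L$ at accuracy $\epsilon\le1$, and that $k(\delta)\le K\delta^{-\alpha}$ for $\epsilon\le\delta\le1$, where $K\ge1$ and $\alpha\ge2$. Then*

$$m(9\epsilon)\le CL\,\epsilon^2\,(K\epsilon^{-\alpha})^2 .$$

*Proof.* The $i$-th term in Theorem 5.4(2) is at most $2LK^2\epsilon^{2-2\alpha}4^{-i}\log(i+2)$. □

### 5.3. maximum likelihood over a net

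A classical argument [Le Cam, 1973, Barron and Cover, 1991] converts these bounds on $m$ into bounds on the test log-likelihood of a maximum likelihood estimator. We include it for completeness.

**Proposition 5.6.** *Suppose that $\mathcal H$ has log-range $L$ at accuracy $\epsilon$, and that $m=m(\epsilon)<\infty$. Let $\mathcal N\subset\mathcal H$ be a maximal set with pairwise distances more than $2\epsilon$. Let $h^*$ maximise the likelihood of $n\ge1000Lm+\epsilon^{-2}$ samples over $\{\tilde h:h\in\mathcal N\}$. Then $\mathbb E\,\mathrm{KL}[p\|h^*]\le CL^2\epsilon^2$ for every target $p\in\mathcal H$.*

*Proof.* Let $r\ge\epsilon$. By (5.1) and Fano's inequality with $w=\tilde p$, at most $\exp(12Lmr^2+2)$ points of $\mathcal N$ lie within distance $r$ of $p$. In particular $\mathcal N$ is finite.

Put $\rho_h=H(p,\tilde h)$, so that $\mathbb E_p\sqrt{\tilde h/p}=1-\rho_h^2/2$. Grouping the points according to $j\epsilon\le\rho_h<(j+1)\epsilon$ gives

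$$\mathbb E\sum_{h\in\mathcal N}e^{n\rho_h^2/4}\prod_{i=1}^n\sqrt{\frac{\tilde h(X_i)}{p(X_i)}}\le\sum_{j\ge0}\exp\Big(12Lm(j+2)^2\epsilon^2+2-\frac{nj^2\epsilon^2}4\Big)\le e^{Cn\epsilon^2}.$$

Keep only the term of $h^*$ and apply Jensen's inequality:

$$\frac n4\,\mathbb E\,H(p,h^*)^2+\frac12\,\mathbb E\sum_{i=1}^n\log\frac{h^*(X_i)}{p(X_i)}\le Cn\epsilon^2 .$$

Some candidate $\tilde h$ is within $3\epsilon$ of $p$. Since $h^*$ has at least its likelihood, the last expectation is at least $-18Ln\epsilon^2$ by (5.1). Hence $\mathbb E\,H(p,h^*)^2\le CL\epsilon^2$, and (5.1) finishes the proof. □

## 6. Removing the Log-Range for Convex Classes

When $\mathcal H$ is closed under mixtures, the null in Definition 2.2 belongs to $\mathcal H$, and $k(\epsilon)$ is the usual cost of goodness-of-fit testing up to constants. In this case testability itself supplies an approximate envelope.

**Lemma 6.1.** *Let $\mathcal H$ be convex, $0<\tau<1$ and $k=k(\tau/10)<\infty$. There is $g\ge0$ with $\int g\,d\mu\le C(k^2+\tau^{-2})$ and $\int(h-g)_+\,d\mu\le\tau$ for all $h\in\mathcal H$.*

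*Proof.* Choose $h_0,h_1,\dots\in\mathcal H$ greedily, subject to $\int(h_i-\max_{l<i}h_l)_+>\tau$ for $i\ge1$. Suppose that we reach $h_M$ with $M\ge1$. For independent fair bits $\sigma_i$, put

$$p_\sigma=\frac1M\sum_{i=1}^M\big(\sigma_ih_i+(1-\sigma_i)h_0\big),\qquad q=\mathbb E\,p_\sigma .$$

Both belong to $\mathcal H$. Random signs satisfy $\mathbb E|\sum_i\pm a_i|\ge\max_i|a_i|$, so

$$\mathbb E\,\mathrm{TV}(p_\sigma,q)\ge\frac1{4M}\int\Big(\max_{0\le i\le M}h_i-h_0\Big)>\frac\tau4 .$$

Changing one bit changes this distance by at most $1/M$, so its variance is at most $1/(4M)$. By Chebyshev's inequality, $H(p_\sigma,q)>\tau/10$ except with probability $12/(M\tau^2)$.

To draw $k$ samples from $p_\sigma$ or from $q$, first draw $k$ uniform indices $i$. If the indices are distinct, the two conditional laws agree after averaging over $\sigma$. Thus $\mathrm{TV}(\mathbb E\,p_\sigma^{\otimes k},q^{\otimes k})\le k^2/(2M)$. Applying the test for $q$ gives

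$$\frac12\Big(1-\frac{12}{M\tau^2}\Big)\le e^{-4}+\frac{k^2}{2M}.$$

The process therefore stops with $M\le C(k^2+\tau^{-2})$. Take $g=\max_{i\le M}h_i$. □

**Theorem 6.2.** *Let $\mathcal H$ be convex. Suppose that $k(\delta)\le K\delta^{-\alpha}$ for all $0<\delta\le1$, where $K\ge1$ and $\alpha\ge2$. Then for $0<\epsilon\le1$,*

$$m(\epsilon)\le C_\alpha\,\epsilon^2\,(K\epsilon^{-\alpha})^2\log(eK/\epsilon),$$

*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Let $\tau=c_\alpha(\epsilon^\alpha/K)^4$, with $c_\alpha>0$ small, and take $g$ from Lemma 6.1. Let $\mathcal H'$ consist of the normalisations $h'$ of the functions $\min(h,g)$, $h\in\mathcal H$. Then $\mathrm{TV}(h,h')\le\tau$ and $h'\le2g$. By Remark 5.3, $\mathcal H'$ has log-range $C_\alpha\log(eK/\tau)$ at accuracy $\epsilon$.

Each $q'\in\operatorname{conv}\mathcal H'$ is within total variation $\tau$ of the corresponding mixture $q\in\mathcal H$. For $\epsilon\le\delta\le1$, take the test for $q$ at separation $\delta/2$, and repeat it to reach level $e^{-5}$ and power $3/4$. This uses $k'\le C_\alpha K\delta^{-\alpha}$ samples.

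For small $c_\alpha$ we have $k'\tau\le0.01$ and $2\sqrt{2\tau}\le\epsilon/2$. Passing to $q'$ and $h'$ then changes error probabilities by at most $0.01$ and distances by at most $\delta/2$. Hence $k_{\mathcal H'}(\delta)\le C_\alpha K\delta^{-\alpha}$, and Corollary 5.5 gives

$$n=m_{\mathcal H'}(9\epsilon)\le C_\alpha K^2\epsilon^{2-2\alpha}\log(eK/\tau).$$

The constant here does not depend on $c_\alpha$, so we can also arrange $n\tau\le0.01$.

Run the estimator for $\mathcal H'$ on $n$ samples from $h$, and replace its output by a preimage in $\mathcal H$. With probability at least $2/3-0.01$, the error is at most $9\epsilon+2\sqrt{2\tau}\le10\epsilon$. Repetition and a rescaling of $\epsilon$ complete the proof. □

**Problem 1.** Is the logarithm in Theorem 6.2 needed?

**Problem 2.** For which non-convex classes may the null in Definition 2.2 be restricted to $\mathcal H$ itself?

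## 7. Full Example: a Class that is Easy to Assess and Hard to Learn

We build hypotheses for which two samples allow a consistency check, while many samples are needed to identify the hypothesis. The construction is inspired by stabiliser states in quantum information, which can be tested with a bounded number of copies [Gross et al., 2021].

### 7.1. notations

- $V_D=\mathbb F_2^D\times\mathbb F_2^D$, and $V$ is the disjoint union of the $V_D$ for $D\ge1$. All spaces carry the counting measure.
- For a symmetric $D\times D$ matrix $A$ over $\mathbb F_2$, $p_A$ is the equal mixture of the uniform distribution on $V_D$ and the uniform distribution on the graph $\{(z,Az)\}$.
- $\mathcal H_\infty$ is the class of all $p_A$, for all $D$.
- $\mathcal H_{J,D}$ is the class of densities $h(j,x)=p_{A_j}(x)/J$ on $\{1,\dots,J\}\times V_D$, where $A_1,\dots,A_J$ are symmetric $D\times D$ matrices. We call $j$ the *block* of the point $(j,x)$.

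### 7.2. testing

**Lemma 7.1.** *For every distribution $r$ on $V$, there is $\psi_r:V^2\to[-1,1]$ with*

$$\mathbb E_{r^{\otimes2}}\psi_r=0,\qquad\mathbb E_{p_A^{\otimes2}}\psi_r\ge\mathrm{TV}(p_A,r)/49\quad\text{for all }A .$$

*Proof.* Call $(z,y)$ and $(z',y')$ *inconsistent* if they lie in different spaces $V_D$, or if $\langle z,y'\rangle\ne\langle z',y\rangle$. Let $\beta(A,A')$ be the probability that independent draws from $p_A$ and $p_{A'}$ are inconsistent. We claim that

$$\beta(A,A')\ge\beta(A,A)+\tfrac1{16}\qquad(A\ne A'). \tag{7.1}$$

Suppose first that the matrices have the same size. If one point is uniform on $V_D$, inconsistency has probability $1/2$ when the other point is nonzero, and $0$ otherwise. The contribution of this case does not depend on the matrices. With probability $1/4$, both points come from the graphs. By symmetry of $A$, they are then inconsistent exactly when $z^T(A'-A)z'\ne0$. This has probability $0$ if $A=A'$, and at least $1/4$ otherwise.

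If the sizes differ, then $\beta(A,A')=1$ and $\beta(A,A)\le3/4$. This proves (7.1).

Let $A,A'$ be independent draws from a finitely supported prior. Put $\bar p=\mathbb E\,p_A$ and $\eta=\mathrm{TV}(\mathbb E\,p_A^{\otimes2},r^{\otimes2})$. Taking marginals gives $\mathrm{TV}(\bar p,r)\le\eta$, and hence $\mathrm{TV}(\mathbb E\,p_A^{\otimes2},\bar p^{\otimes2})\le3\eta$. By (7.1), $\mathbb P(A\ne A')\le48\eta$. Therefore

$$\mathbb E\,\mathrm{TV}(p_A,r)\le\mathbb E\,\mathrm{TV}(p_A,\bar p)+\eta\le\mathbb P(A\ne A')+\eta\le49\eta .$$

So for every such prior, some $\phi\in[0,1]^{V^2}$ makes the prior average of

$$\mathbb E_{p_A^{\otimes2}}\phi-\mathbb E_{r^{\otimes2}}\phi-\mathrm{TV}(p_A,r)/49$$

non-negative. This expression is affine and continuous in $\phi$ on the compact convex set $[0,1]^{V^2}$. By the minimax theorem of [Fan, 1953], one $\phi$ makes it non-negative for all $A$. Take $\psi_r=\phi-\mathbb E_{r^{\otimes2}}\phi$. □

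**Lemma 7.2.** *For $0<\delta\le1$, we have $k_{\mathcal H_{J,D}}(\delta)\le C\sqrt J\,\delta^{-4}$ and $k_{\mathcal H_\infty}(\delta)\le C\delta^{-4}$. These bounds hold even if the null may be an arbitrary density.*

*Proof.* It suffices to find a statistic in $[-1,1]$, based on $O(\sqrt J)$ samples, whose mean is $0$ under the null $q$ and at least $\delta^2/400$ under every alternative. Averaging $C\delta^{-4}$ independent copies then gives a test, by Hoeffding's inequality.

Every alternative satisfies $\mathrm{TV}(h,q)>\delta^2/2$. For $\mathcal H_\infty$ we can therefore use $\psi_q$.

For $\mathcal H_{J,D}$, let $v$ be the total variation distance between the block distribution of $q$ and the uniform one. If $v\ge\delta^2/4$, use the centred indicator of a suitable set of blocks.

Otherwise, let $r_j$ be the conditional distribution of $q$ in block $j$, chosen arbitrarily if the block has mass zero. By the triangle inequality, every alternative satisfies

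$$\frac1J\sum_{j=1}^J\mathrm{TV}(p_{A_j},r_j)\ge\mathrm{TV}(h,q)-v\ge\frac{\delta^2}4 .$$

Draw $\lceil2\sqrt J\rceil+1$ samples. Evaluate $\psi_{r_j}$ on the first pair that shares a block $j$, and return $0$ if there is no such pair. Under $q$, this has mean zero conditionally on the blocks. Under an alternative, a pair exists with probability at least $1-e^{-2}>1/2$, and its block is uniform. The mean is then at least $\delta^2/392$. □

### 7.3. learning

**Lemma 7.3.** *$m_{\mathcal H_{J,D}}(1/7)>JD/4$ and $m_{\mathcal H_\infty}(1/7)=\infty$.*

*Proof.* Choose $A_1,\dots,A_J$ independently and uniformly. We may give the learner samples $(j,z,A_jz)$ with $j$ and $z$ uniform, since it can simulate samples from $h$ with these.

Suppose that there are at most $JD/4$ samples. At least $3J/4$ blocks then contain fewer than $D$ of them. In each such block, some $v\ne0$ is orthogonal to all observed $z$, so the posterior of $A_j$ is invariant under adding $vv^T$.

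The posterior is a product over the blocks. Hence, given the data and the learner's output, the matrices in these blocks are estimated wrongly independently, each with probability at least $1/2$. With probability at least $1/2$, at least $3J/8$ matrices are wrong.

Distinct matrices disagree on at least half of the vectors $z$, so $H(p_A,p_{A'})\ge\mathrm{TV}(p_A,p_{A'})\ge1/4$. The squared error is then at least $\frac38\cdot\frac1{16}>\frac1{49}$. This proves the first claim.

For the second, take $J=1$ and let $D$ grow. An output of the wrong size is at distance $\sqrt2$ from the target, so allowing such outputs does not help. □

### 7.4. resulting bound

**Theorem 7.4.** *For all $J,D\ge1$, the class $\mathcal H=\mathcal H_{J,D}$ satisfies*

$$\sup_{x,x'}d_{\mathcal H}(x,x')\le2D,\qquad\log|\mathcal H|\le JD^2,\qquad k(\delta)\le C\sqrt J\,\delta^{-4}\quad(0<\delta\le1),\qquad m(1/7)>JD/4 .$$

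*At accuracy $1/7$, Theorems 3.3 and 5.4(2) are therefore both attained up to universal constants, for every $J$ and $D$. The countable class $\mathcal H_\infty$ has $k(\delta)\le C\delta^{-4}$ for all $0<\delta\le1$, but $m(1/7)=\infty$.*

*Proof.* Each density in $\mathcal H_{J,D}$ takes two values, with ratio $1+2^D\le e^{2D}$. There are $2^{JD(D+1)/2}$ such densities. The bounds on $k$ and $m$ are Lemmas 7.2 and 7.3.

Theorem 3.3 with $\epsilon=1/21$ and $t=4$ gives $m(1/7)\le C\sqrt J\cdot\sqrt{JD^2}=CJD$. Theorem 5.4(2) with $\epsilon=1/63$ and $L=4D+2$ gives $m(1/7)\le CLJ\le CJD$. Both match the lower bound. □
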